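# Worst-Case Approximation Error of Variational Bayes for Vector Autoregressions with Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a vector autoregression (VAR) with a conjugate prior, mean-field variational Bayes has exact posterior means and a Kullback–Leibler (KL) divergence that does not depend on the data. We study how much of this survives under an independent normal-Wishart prior. The model has $M$ equations, $p$ linearly independent regressors and $\nu$ posterior degrees of freedom, and the least squares estimate lies $z$ prior standard deviations from the prior mean. For $z^2<\frac{27}{8}(\nu-p)$ we find the worst-case divergence exactly. With $M$ and $p$ fixed and $\nu\to\infty$, it vanishes if and only if $z^2/\nu\to0$, and stays bounded if and only if $\limsup z^2/\nu<27/8$. With $M\ge2$, $p$ and $\nu$ fixed and $z\to\infty$, it equals $\frac{M-1}{\nu-p}(z^2/2-\ln z)+O(1)$. When $M\ge2$, every fixed proper prior of this form admits extreme data sets on which the globally optimal approximation fails for both means and forecasts.

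## 1 Introduction

Variational Bayes (VB) replaces a posterior by the nearest member of a tractable family. Its speed has made it a common tool for large VARs (Chan and Yu, 2022; Gefang et al., 2023; Bernardi et al., 2024). Hajargasht (2019) calculated its error under the natural conjugate prior. He also examined two empirical VARs with independent normal-Wishart priors, found errors of similar size, and suggested that the conjugate results carry over approximately. We ask how far that suggestion can be turned into a theorem.

Earlier positive results include You et al. (2014) and Wang and Blei (2019), which are asymptotic, and Yan et al. (2025), who give non-asymptotic bounds under regularity conditions. Margossian and Saul (2024) derive exact recovery of the mean from symmetry. Failures of mean-field methods are known for topic models (Ghorbani et al., 2018) and for separated mixtures (Sheng et al., 2025). It is also well known that conflict between a prior and the data can create several posterior modes (O'Hagan and Pericchi, 2012). These papers do not determine the worst-case error in a multi-equation regression.

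We measure conflict by the Mahalanobis distance $z$ between the least squares estimate and the prior mean, so we require regressors of full column rank. The conjugate KL formula becomes an upper bound, wherever it is finite, once $8z^2/27$ is added to the number of regressors. The constant $8/27$ cannot be lowered. Below the corresponding threshold, the worst case over all normal priors reduces to priors that restrict a single linear combination of the coefficients. For two or more equations and a fixed sample size the divergence is unbounded, and we determine its worst-case growth in $z$ up to an additive constant.

Section 2 recalls the method and Section 3 applies it to VARs. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 An Overview of Two-Block MFVB

Mean-field variational Bayes (MFVB) splits the parameter into blocks $\theta_1,\theta_2$ and solves
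$$KL=\min_{q=q_1q_2}\int q\ln\frac{q(\theta)}{p(\theta\mid Y)}\,d\theta. \tag{2.1}$$
This minimum is also the gap between the log marginal likelihood and its best mean-field lower bound. The usual algorithm optimizes $q_1$ and $q_2$ in turn, and may have several fixed points.

Throughout, $KL$ is the global minimum over all product densities. Our lower bounds on $KL$ therefore hold for every algorithm and for every finer factorization of the same two blocks.

## 3 MFVB for VARs with Normal-Wishart Priors

A VAR with $M$ variables, $d$ lags and an intercept can be written as
$$Y=X\Gamma+E,$$
where $X$ is $T\times p$, $p=Md+1$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$. We condition on the initial values and **assume throughout that $X$ has rank $p$**. Only Theorem 4 uses the lag structure. The other results hold for any multivariate regression with $p\ge1$.

Write $\beta=\mathrm{vec}\,\Gamma$ and $K=\Sigma^{-1}$. The measure $\mu(dK)=|K|^{-(M+1)/2}dK$ on positive definite matrices is invariant under $K\mapsto BKB'$. Define
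$$L(K)=\operatorname{tr}K-\ln|K|-M,\qquad c(s)=\int e^{-sL/2}d\mu=\Gamma_M\!\left(\frac s2\right)\left(\frac{2e}{s}\right)^{sM/2}\quad(s>M-1),$$
where $\Gamma_M$ is the multivariate gamma function. Note that $L\ge0$, with equality only at $K=I$.

***Conjugate Prior***: In this notation, the formula of Hajargasht (2019, Section 4) is
$$KL=\ln\frac{c(\nu_q-p)}{c(\nu_q)}, \tag{3.1}$$
where $\nu_q$ is the degrees of freedom of the Wishart factor $q(K)$.

***Independent Prior***: Let $\beta\sim\mathcal N(\underline\beta,\underline V)$, with density $\pi$. Independently, let $K\sim\mathcal W(\underline S^{-1},\underline\nu)$, with $\underline S$ positive definite and $\underline\nu>M-1$. Put
$$\nu=T+\underline\nu,\qquad n=\nu-p>M-1.$$
Let $\hat\Gamma$ be the least squares estimate, $\hat\beta=\mathrm{vec}\,\hat\Gamma$, and
$$\hat S=\underline S+(Y-X\hat\Gamma)'(Y-X\hat\Gamma),\qquad S(\beta)=\hat S+(\Gamma-\hat\Gamma)'X'X(\Gamma-\hat\Gamma).$$
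The posterior kernel with respect to $d\beta\,\mu(dK)$ is $\pi(\beta)|K|^{\nu/2}e^{-\operatorname{tr}KS(\beta)/2}$. Its integral over $\beta$ is
$$g(K)=|K|^{\nu/2}E_\pi e^{-\operatorname{tr}KS(\beta)/2}\ \propto\ |K|^{n/2}e^{-\operatorname{tr}K\hat S/2}\,\mathcal N\big(\hat\beta;\,\underline\beta,\ \underline V+K^{-1}\otimes(X'X)^{-1}\big). \tag{3.2}$$

**Lemma 1.** *The fixed points of MFVB with blocks $\beta$ and $K$ are the products $p(\beta\mid K_*,Y)\times\mathcal W(K_*/\nu,\nu)$ for which $K_*$ is a stationary point of $g$. The global optima correspond to the maximizers of $g$, and*
$$KL=\ln\frac{\int g\,d\mu}{c(\nu)\max g}. \tag{3.3}$$

This is a form of the known link between variational and EM algorithms (Neal and Hinton, 1998; Palmer et al., 2006). Appendix A gives a proof.

***Conflict and the Worst Case***: Write $\|x\|_0^2=x'\underline V^{-1}x$ and define the *conflict* by
$$z=\|\hat\beta-\underline\beta\|_0 .$$
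Let $\overline{KL}(z)$ be the supremum of $KL$ over all normal priors for $\beta$ with conflict at most $z$.

For invertible $B$, consider the change of variables
$$\Delta=(X'X)^{1/2}(\Gamma-\hat\Gamma)B,\qquad K\mapsto B^{-1}KB'^{-1},\qquad \hat S\mapsto B'\hat SB. \tag{3.4}$$
It acts on the two blocks separately, preserves $KL$ and $z$, and gives $S=\hat S+\Delta'\Delta$. We may choose $B$ so that $\hat S=I$. Hence **$\overline{KL}(z)$ is the same for every data set** with given $M$, $p$ and $\nu$.

We also use *partly flat* priors, whose precision matrix is only positive semidefinite. For these we define $KL$ by (3.3). Appendix A shows that this value is a limit of values for proper priors with the same conflict, so the supremum is unchanged.

## 4 Worst-Case MFVB Approximation Error

The first result extends the conjugate formula to the independent prior.

**Theorem 1.** *For a proper independent prior with $z^2<27n/8$, MFVB has exactly one fixed point. If $n-8z^2/27>M-1$, then*
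$$\overline{KL}(z)\le\ln\frac{c(\nu-p-\frac{8}{27}z^2)}{c(\nu)}, \tag{4.1}$$
*with equality at $z=0$.*

Compared with (3.1), conflict costs no more than $8z^2/27$ extra regressors per equation. No assumption is made about how the data were generated. In the three-variable example of Hajargasht (2019), $\nu=201$ and $p=13$. This gives $\overline{KL}(0)\approx0.20$, close to the $0.193$ he reports, and a threshold of $z\approx25$.

Below the threshold the worst case can be found exactly. Let $u\in[0,1]$, and let $\omega$ be a probability vector of length $M$ with at most $p$ nonzero entries. Put
$$k=\sum_i\omega_iK_{ii},\qquad \frac1h=\sum_i\omega_i(K^{-1})_{ii},$$
and define
$$\begin{aligned}\Psi_{u,\omega}(K)={}&-\frac n2L(K)+\frac{u(1-u)z^2}{2}\left[k-h+\frac{u(h-1)^2}{1-u+uh}\right]\\&-\frac12\left[(1-u)(k-1)+\ln\Big(u+\frac{1-u}{h}\Big)\right].\end{aligned} \tag{4.2}$$

**Theorem 2.** *(a) If $z^2<27n/8$, the supremum defining $\overline{KL}(z)$ may be restricted to priors whose precision matrix has rank at most one, and*
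$$\overline{KL}(z)=\sup_{u,\omega}\ \ln\frac{\int e^{\Psi_{u,\omega}}\,d\mu}{c(\nu)}. \tag{4.3}$$

*(b) Fix $M$ and $p$, and let $\nu\to\infty$ with $z^2/\nu\to\kappa$. If $\kappa\ge27/8$, then $\overline{KL}(z)\to\infty$. If $\kappa<27/8$, then $\overline{KL}(z)$ tends to the finite limit*
$$\Phi(\kappa)=\max_{u,\omega}\ -\frac12\ln\Big\{\big|I-2r\operatorname{diag}(\omega)+2r(1-u)\omega\omega'\big|\prod_{i<j}(1-r\omega_i-r\omega_j)\Big\}, \tag{4.4}$$
*where $r=\kappa u(1-u)$. We have $\Phi(0)=0$ and*
$$\Phi(\kappa)\ge-\frac12\ln\Big(1-\frac{8\kappa}{27}\Big)-\frac{M-1}2\ln\Big(1-\frac{2\kappa}9\Big). \tag{4.5}$$

*(c) For every $M$ and $p$, the bound (4.1) fails for some $\nu$ and $z$ if $8/27$ is replaced by a smaller constant in the bound and in its condition.*

Thus a longer sample, or a stronger prior on $\Sigma^{-1}$, removes the error uniformly exactly when $z^2=o(\nu)$. With one coefficient the number $27/8$ has an elementary source: the modes of a normal density times a $t$ density solve a cubic, which can have a triple root at $z^2=27\nu/8$. Theorem 2 shows that the same constant governs the divergence for any number of equations and regressors.

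Far beyond the threshold, the number of equations becomes decisive.

**Theorem 3.** *Fix $M\ge2$, $p$ and $\nu$. As $z\to\infty$,*
$$\overline{KL}(z)=\frac{M-1}{\nu-p}\left(\frac{z^2}2-\ln z\right)+O(1), \tag{4.6}$$
*where the bound on the remainder depends only on $M$, $p$ and $\nu$. For $M=1$, $\overline{KL}(z)\le2\ln z+O(1)$.*

The factor $M-1$ can be understood as follows. When the posterior sides with the prior, $S(\beta)$ has one large eigenvalue, of order $a^2$ say, whose direction is uncertain. Given $\beta$, the matrix $K$ must align with that direction to within an angle of order $1/a$. There are about $a^{M-1}$ distinguishable directions, and a product density covers only one of them.

Theorem 3 varies the prior. The next result holds the prior fixed and varies the time series.

**Theorem 4.** *Fix $M\ge2$, $d\ge1$, $T\ge p=Md+1$ and any proper independent normal-Wishart prior. Let $0<\gamma<(M-1)/(n+1)$. For each large $z$ there is a series $y_{1-d},\dots,y_T$ with conflict $z$ such that, for every global optimum $q$ and as $z\to\infty$:*

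*(a) $KL\ge\gamma z^2/2-O(\ln z)$;*

*(b) $\|E_q\beta-\hat\beta\|_0\to0$, whereas $\|E(\beta\mid Y)-\underline\beta\|_0=o(z)$;*

*(c) the total variation distance between the MFVB and exact predictive distributions of $y_{T+1}$ tends to one.*

*For all data sets, $\|E_q\beta-E(\beta\mid Y)\|_0\le z$. The error in (b) is therefore asymptotically the largest possible.*

On these series MFVB reports the least squares estimate, while exact Bayes stays comparatively close to the prior mean. The theorem covers Minnesota priors with fixed hyperparameters. Table 1 compares the two kinds of prior.

**Table 1: MFVB under conjugate and independent priors**

| | Conjugate prior | Independent prior, worst case |
|---|---|---|
| $KL$ in finite samples | (3.1) | (4.3), if $z^2<27n/8$ |
| $KL$ as $\nu\to\infty$ | tends to zero | tends to zero iff $z^2/\nu\to0$; bounded iff $\limsup z^2/\nu<27/8$ |
| $KL$ as conflict grows | constant | (4.6) |
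| Error in the mean of $\beta$ as conflict grows | zero | $(1-o(1))z$ prior standard deviations |

*The conjugate column is from Hajargasht (2019). $M$ and $p$ are fixed. The last two rows also fix $\nu$ and assume $M\ge2$.*

## 5 Conclusion

The conjugate error formula extends to independent priors after a correction for conflict, and the constant in that correction is optimal. For two or more equations, no bound that ignores the data is possible, even for a fixed prior.

These are worst-case statements. The series in Theorem 4 have amplitude exponential in $z^2$, and a particular application may have a much smaller error than $\overline{KL}(z)$. We have not treated $p>T$, or determined how fast $\overline{KL}$ grows with $\nu$ beyond the threshold.

## Appendix A: Derivation of (3.3)

For positive definite $\bar K$, let $q_{\bar K}=p(\beta\mid\bar K,Y)\times\mathcal W(\bar K/\nu,\nu)$. Dividing the densities, using (E.1), gives
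$$\frac{p(\beta,K\mid Y)}{q_{\bar K}(\beta,K)}=\frac{c(\nu)g(\bar K)}{\int g\,d\mu}\exp\Big\{-\tfrac12\operatorname{tr}(K-\bar K)\big(S(\beta)-\nu\bar K^{-1}\big)\Big\}.$$
Let $q$ be a product density with finite divergence. Both $\operatorname{tr}K$ and $\operatorname{tr}S$ have a finite exponential moment under the posterior, so both have finite means under $q$. Take $\bar K=E_qK$. The exponent has mean zero under $q$ by independence, so
$$KL(q\|p)=KL(q\|q_{\bar K})+\ln\frac{\int g\,d\mu}{c(\nu)g(\bar K)} .$$
Since $\pi$ is bounded,
$$g(K)\le C|K|^{n/2}e^{-\operatorname{tr}K\hat S/2}. \tag{A.1}$$
The right side is $\mu$-integrable and tends to zero as $K$ leaves compact sets. Hence $g$ attains its maximum, and (3.3) follows.

One MFVB cycle sends $\bar K$ to $\nu E(S\mid\bar K,Y)^{-1}$, while $\nabla\ln g(K)=\frac12[\nu K^{-1}-E(S\mid K,Y)]$. So the fixed points are the stationary points of $g$. This proves Lemma 1.

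Now take a partly flat prior with precision $P$. If its conflict is zero, we may take $\underline\beta=\hat\beta$. Replace $P$ by $P+\varepsilon I$, and move $\underline\beta$ towards $\hat\beta$ so that the conflict is unchanged. Scale each prior density to have maximum one. As $\varepsilon\to0$, the functions $g$ converge locally uniformly and satisfy (A.1) with a common constant. Both $\int g\,d\mu$ and $\max g$ therefore converge, and so does $KL$.

## Appendix B: Derivation of Theorems 1 and 2

***Step 1: A representation at a fixed point.*** Take a proper prior with conflict at most $z$, and any stationary point $K_*$ of $g$. Use (3.4) to arrange $K_*=I$, so that $E(S\mid K=I,Y)=\nu I$.

Let $\delta=\mathrm{vec}\,\Delta$ have prior mean $m$ and prior precision $P$. Given $K=I$, its posterior is $\mathcal N(b,C)$, where
$$C=(P+I)^{-1},\qquad b=(I-C)m.$$
Consequently
$$b'\big[C^{-1}+(I-C)^{-1}\big]b=m'Pm\le z^2. \tag{B.1}$$
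Under this distribution $S-\nu I=\Delta'\Delta-E\Delta'\Delta$. With $A=(K-I)\otimes I_p$, the definition of $g$ gives
$$\frac{g(K)}{g(I)}=e^{-\nu L(K)/2}\,E\exp\Big\{-\tfrac12\big(\delta'A\delta-E\delta'A\delta\big)\Big\},\qquad\delta\sim\mathcal N(b,C). \tag{B.2}$$

The right side of (B.2) is increasing in $C$ in the positive semidefinite order. To see this, let $\delta_1=\delta+\xi$, with $\xi$ an independent centered normal vector. The conditional mean of $\delta_1'A\delta_1-E\delta_1'A\delta_1$ given $\delta$ is $\delta'A\delta-E\delta'A\delta$. The claim follows from Jensen's inequality.

***Step 2: Reduction to one restriction.*** Suppose $b\ne0$. Put $x=b/\|b\|$, and define $u\in(0,1)$ by
$$x'(I-C)^{-1}x=\frac1{1-u}.$$
The Cauchy–Schwarz inequality gives $I-C\succeq(1-u)xx'$, that is,
$$C\preceq C_1:=I-(1-u)xx'.$$
Thus $x'C^{-1}x\ge1/u$, and (B.1) yields
$$\|b\|^2\le u(1-u)z^2. \tag{B.3}$$
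If $b=0$, the last two displays hold with $u=1$ and any unit vector $x$.

We now evaluate (B.2) with $C_1$ in place of $C$. Write $x=\mathrm{vec}\,R$, with $R$ of size $p\times M$. Then $R'R$ has trace one and rank at most $p$. After an orthogonal transformation (3.4), $R'R=W:=\operatorname{diag}(\omega)$. Hence $x'(K\otimes I)x=k$ and $x'(K^{-1}\otimes I)x=1/h$.

Put $\tau=(1-u)/u$ and $N=C_1^{-1}+A=K\otimes I+\tau xx'$. Then $Ax=Nx-(1+\tau)x$ and $x'N^{-1}x=1/(h+\tau)$. It follows that
$$\begin{aligned}x'AN^{-1}Ax&=k-h+\frac{(h-1)^2}{h+\tau},\\ \operatorname{tr}C_1A&=p\operatorname{tr}(K-I)-(1-u)(k-1),\\ |I+C_1A|&=|K|^p\Big(u+\frac{1-u}h\Big).\end{aligned}$$
Substituting these in (E.2), and using (B.3) and $k\ge h$, we obtain
$$g(K)/g(I)\le e^{\Psi_{u,\omega}(K)}. \tag{B.4}$$
There is equality when $C=C_1$ and (B.3) is an equality.

***Step 3: The constant $8/27$.*** We show that
$$\Psi_{u,\omega}(K)\le-\tfrac12\big(n-\tfrac8{27}z^2\big)L(K). \tag{B.5}$$
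The last bracket in (4.2) is at least $(1-u)(h-1-\ln h)\ge0$, by $k\ge h$ and concavity of the logarithm. It can therefore be dropped.

Next consider
$$f(h)=\frac8{27}(h-1-\ln h)-\frac{u^2(1-u)(h-1)^2}{1-u+uh}.$$
With $v=uh/(1-u+uh)\in[0,1]$, differentiation gives
$$f'(h)=\frac{h-1}{h}\Big[\frac8{27}-uv(2-u-v)\Big].$$
The bracket is nonnegative by the arithmetic–geometric mean inequality, so $f(h)\ge f(1)=0$. Since also $u(1-u)\le\frac14<\frac8{27}$,
$$u(1-u)\left[k-h+\frac{u(h-1)^2}{1-u+uh}\right]\le\frac8{27}(k-1-\ln h).$$

Finally, express $W$ in an orthonormal eigenbasis of $K$, and let $w$ be the unit vector whose coordinates are the square roots of its diagonal entries. Then $w'Kw=k$ and $w'K^{-1}w=1/h$. In an orthonormal basis starting with $w$, let $K_{22}$ be the lower right block of $K$. We have $\operatorname{tr}K=k+\operatorname{tr}K_{22}$ and $|K|=h|K_{22}|$. Hence
$$L(K)=k-1-\ln h+\big[\operatorname{tr}K_{22}-\ln|K_{22}|-(M-1)\big]\ge k-1-\ln h .$$
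This proves (B.5).

***Step 4: Theorems 1 and 2(a).*** If $z^2<27n/8$, then (B.4) and (B.5) show that every stationary point is the strict global maximizer of $g$. There is therefore only one. Integrating the two inequalities and using (3.3) gives (4.1). The flat prior has $g(K)/g(I)=e^{-nL(K)/2}$, which gives equality at $z=0$.

Integrating (B.4) alone gives "$\le$" in (4.3). For the reverse inequality, fix $u\in(0,1)$ and $\omega$. Choose a corresponding $x$ and put $b=\sqrt{u(1-u)}\,zx$. Consider the problem with
$$P=\tau xx',\qquad m=\frac b{1-u},\qquad\hat S=\nu I-E\Delta'\Delta,\quad\text{where }\delta\sim\mathcal N(b,C_1).$$
Its conflict is $z$, and $\hat S\succeq(n-z^2/4)I\succ0$. Its conditional posterior at $K=I$ is $\mathcal N(b,C_1)$, so $I$ is stationary and (B.4) holds with equality. By (B.5), $I$ is the global maximizer.

This problem therefore attains the value in (4.3) for $(u,\omega)$. By (3.4) it can be transferred to any data set, without changing the rank of the prior precision. The endpoints $u=0,1$ add nothing to the supremum, by Fatou's lemma.

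***Step 5: Theorem 2(b) and (c).*** Let $\kappa<27/8$. By (B.5) there is $\varepsilon>0$ such that $\Psi_{u,\omega}\le-\varepsilon\nu L/2$ for all $(u,\omega)$ and large $\nu$. For fixed $\eta>0$, the region $\{L\ge\eta\}$ contributes at most $e^{-(\varepsilon\nu-M)\eta/2}c(M)$ to the integral in (4.3). This is exponentially small.

On the remaining region substitute $K=I+H/\sqrt\nu$. The same bound supplies a Gaussian dominating function. Taylor expansion gives
$$\nu L\to\tfrac12\operatorname{tr}H^2,\qquad\nu(k-h)\to\operatorname{tr}WH^2-(\operatorname{tr}WH)^2,\qquad\nu(h-1)^2\to(\operatorname{tr}WH)^2.$$
Along any convergent sequence of parameters $(u,\omega)$, therefore,
$$\Psi_{u,\omega}\to-\tfrac14\big\{\operatorname{tr}H^2-2r\operatorname{tr}WH^2+2r(1-u)(\operatorname{tr}WH)^2\big\}.$$
The corresponding limit for the integral $c(\nu)$ is $-\frac14\operatorname{tr}H^2$.

Use the orthonormal coordinates $H_{ii}$ and $\sqrt2H_{ij}$, $i<j$. The quadratic form in braces has matrix $I-2rW+2r(1-u)\omega\omega'$ on the first group. On the second group it is diagonal, with entries $1-r\omega_i-r\omega_j$. All its eigenvalues are at least $1-8\kappa/27$, by (B.5). Dominated convergence and compactness of the parameter set now give (4.4).

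Taking $u=2/3$ and $\omega=(1,0,\dots,0)'$ gives (4.5). Hence $\Phi(\kappa)\to\infty$ as $\kappa\uparrow27/8$. Since $\overline{KL}$ is nondecreasing in $z$, it diverges whenever $\kappa\ge27/8$.

The same expansion shows that $c(s)s^{M(M+1)/4}$ has a positive finite limit. With a constant smaller than $8/27$, the right side of (4.1) would thus stay bounded along $z^2=27\nu/8$. This contradicts (b) and proves (c).

## Appendix C: Derivation of Theorem 3

Use (3.4) to arrange $\hat S=I$, and let $z\ge1$. In this appendix $C$ denotes positive constants depending only on $M$, $p$ and $\nu$.

***Upper Bound.*** Let $\delta$ have the proper prior $\mathcal N(m,V)$, with $m'V^{-1}m\le z^2$. By (3.2) we may take
$$g(K)=|K|^{n/2}e^{-\operatorname{tr}K/2}f(K),\qquad f(K)=\mathcal N(m;0,V+K^{-1}\otimes I).$$
Suppose $V_2\succeq V_1\succeq V$, and let $\lambda\ge1$ be the largest eigenvalue of $V_1^{-1}V_2$. Then $|V_2|\ge\lambda|V_1|$ and $V_2^{-1}\succeq V_1^{-1}/\lambda$. Hence
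$$\frac{\mathcal N(m;0,V_2)}{\mathcal N(m;0,V_1)}\le\lambda^{-1/2}e^{z^2(1-1/\lambda)/2}\le F:=\frac{e^{(z^2-1)/2}}z. \tag{C.1}$$
In one dimension this is the Bayes factor bound of Edwards et al. (1963).

Put $t=1+\operatorname{tr}K$. The covariance in $f(K/t)$ lies between the covariance in $f(K)$ and $t$ times it. Thus $f(K)\le t^{Mp/2}f(K/t)$. Also $K/t\preceq I$, so (C.1) gives $f(K/t)\le Ff(I)$. These facts imply
$$g(K)\le Ct^{M\nu/2}e^{-\operatorname{tr}K/2}\,g(K/t),\qquad g(K)\le Ct^{Mp/2}e^{-\operatorname{tr}K/2}\,F|K|^{n/2}g(I).$$
Combining them,
$$\frac{g(K)}{\max g}\le Ce^{-\operatorname{tr}K/4}\min\{1,F|K|^{n/2}\}.$$

Integrate in the Cholesky coordinates (E.3), starting with $s=t_{MM}$. Put $\rho=\prod_{i<M}t_{ii}$. Because $n>M-1>0$,
$$\int_0^\infty\min\{1,F\rho^ns^n\}\,s^{-M}ds=CF^{(M-1)/n}\rho^{M-1}.$$
What remains is a Gaussian integral of $\prod_{i<M}t_{ii}^{M-1-i}$, which is finite. By (3.3), $KL\le\frac{M-1}n\ln F+O(1)$, as required.

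For $M=1$ the integral is $2\int_0^\infty e^{-s^2/4}\min\{1,Fs^n\}\,ds/s\le C(1+\ln F)$. This gives $KL\le2\ln z+O(1)$.

***Lower Bound.*** Define $a$ by $a^n=e^{z^2/2}/z$. Give rows $2,\dots,p$ of $\Delta$ a flat prior. Give its first row, written as a vector $\xi$, the prior
$$\xi\sim\mathcal N(ae_1,V),\qquad V=\operatorname{diag}(a^2/z^2,a^2,\dots,a^2).$$
The conflict is $z$. Integrating out the flat rows, we may take
$$g(K)=|K|^{(n+1)/2}E\,e^{-\operatorname{tr}K(I+\xi\xi')/2}=C|K|^{n/2}e^{-\operatorname{tr}K/2}\,\mathcal N(ae_1;0,V+K^{-1}).$$
By (E.1), Jensen's inequality and $E\|\xi\|^2\le(M+1)a^2$,
$$\int g\,d\mu=C\,E(1+\|\xi\|^2)^{-(n+1)/2}\ge C^{-1}a^{-n-1}. \tag{C.2}$$

To bound $\max g$, put $\sigma=(K^{-1})_{11}$ and $y=a^2/(a^2/z^2+\sigma)\in(0,z^2)$. Factor the normal density into the marginal of its first coordinate and the conditional of the others. The conditional covariance is at least $a^2I$, so the density is at most $Ca^{-M}\sqrt y\,e^{-y/2}$.

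Also $|K|=|K_{22}|/\sigma$ and $\operatorname{tr}K\ge1/\sigma+\operatorname{tr}K_{22}$. Therefore
$$g(K)\le Ca^{-M}\psi,\qquad\psi=\sigma^{-n/2}e^{-1/(2\sigma)}\sqrt y\,e^{-y/2}.$$
There are two cases.

- If $y\ge z^2-1$, then $\psi\le Cze^{-z^2/2}=Ca^{-n}$.
- If $y<z^2-1$, then $a^2/\sigma=yz^2/(z^2-y)\le y(1+y)$. Hence $\psi\le a^{-n}[y(1+y)]^{n/2}\sqrt y\,e^{-y/2}\le Ca^{-n}$.

Thus $\max g\le Ca^{-M-n}$. Together with (C.2) and (3.3), this gives $KL\ge(M-1)\ln a-O(1)$, which is the lower bound in (4.6).

## Appendix D: Derivation of Theorem 4

Put $\ell=Md$ and $n_1=n+1=\nu-\ell$. Define $\theta$ by $\gamma=1-\theta(n_1-M+1)$, and let $a=e^{\theta z^2/2}$. The assumption on $\gamma$ gives $\theta n_1>1$.

We write $f_1\lesssim f_2$ if $f_1\le z^Bf_2$ for some constant $B$ and all large $z$, and $f_1\approx f_2$ if this holds in both directions. For matrices we use the positive semidefinite order. Constants may depend on the prior, $M$, $d$, $T$ and $\gamma$.

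***Step 1: The data.*** Let $\Lambda$ denote the $\ell\times M$ block of lag coefficients in $\Gamma$. Let $\Lambda^\circ$ be the block for the recursion $y_t=Jy_{t-d}$, where $Je_i=e_{i+1}$ for $i<M$ and $Je_M=0$.

Start this recursion from $y_0=e_1$, with earlier values zero. The first $\ell$ lag vectors are the $\ell$ coordinate vectors, and the next is zero. The regressor matrix, including its column of ones, therefore has rank $p$.

Put $\hat\Lambda=\Lambda^\circ+\lambda e_1e_1'$. Choose $\lambda>0$ so that $\hat\Lambda$ has Mahalanobis distance $z$ from the mean under the marginal prior of $\Lambda$. Then $\lambda$ is of order $z$. Complete $\hat\Lambda$ to $\hat\Gamma$ by taking the intercept equal to its conditional prior mean given $\Lambda=\hat\Lambda$. This gives $\|\hat\beta-\underline\beta\|_0=z$.

Generate the series from $\hat\Gamma$ with zero errors, starting from $y_0=ae_1$ and earlier values zero. By linearity,
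$$X=(X_\lambda+\tilde X/a)\operatorname{diag}(1,aI_\ell).$$
Here $X_\lambda$ is the regressor matrix for the zero-intercept recursion started at $e_1$, and $\|\tilde X\|\lesssim1$.

The entries of $X_\lambda$ are polynomials in $\lambda$. The polynomial $|X_\lambda'X_\lambda|$ is nonzero at $\lambda=0$, so it is bounded away from zero for large $\lambda$. Hence
$$X'X\approx\operatorname{diag}(1,a^2I_\ell).$$
In particular, $\hat\Gamma$ is the least squares estimate and $\hat S=\underline S$. The next regressor row has the same scaling, so $x_{T+1}(X'X)^{-1}x_{T+1}'\lesssim1$.

Write $U=\Lambda-\hat\Lambda$, and let $\delta_0$ be the intercept minus its least squares value. Then
$$S(\beta)\approx I+\delta_0\delta_0'+a^2U'U. \tag{D.1}$$

***Step 2: The marginal likelihood.*** By (E.1), $\int g\,d\mu$ is a constant multiple of $Z=E_\pi|S|^{-\nu/2}$.

Restrict the intercept, and the first row and column of $N=\Lambda-\Lambda^\circ$, to have entries in $[-1,1]$. Restrict each other entry $N_{ij}$ to lie within $1/a$ of $N_{i1}N_{1j}/(N_{11}-\lambda)$. This set is uniformly bounded, so its prior probability is at least a constant times $a^{-(\ell-1)(M-1)}$.

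On this set $\delta_0=O(z)$, and $U$ is within $O(1/a)$ of a rank-one matrix of norm $O(z)$. Thus $|S|\lesssim a^2$ by (D.1), and
$$Z\gtrsim a^{-\nu-(\ell-1)(M-1)}=a^{-\ell M-(n_1-M+1)}. \tag{D.2}$$

***Step 3: The MFVB optimum.*** Completing the square gives
$$g(K)=|K|^{\nu/2}e^{-\operatorname{tr}K\underline S/2}\,|I+\underline V(K\otimes X'X)|^{-1/2}e^{-Q(K)/2},$$
where
$$Q(K)=\min_\beta\big\{\|\beta-\underline\beta\|_0^2+\operatorname{tr}K(S(\beta)-\hat S)\big\}\le z^2.$$
The minimizer is $\beta_K=E(\beta\mid K,Y)$. Let $k_1\le\dots\le k_M$ be the eigenvalues of $K$. For a constant $c_0>0$,
$$g(K)\lesssim e^{-Q(K)/2}\prod_ik_i^{\nu/2}e^{-c_0k_i}(1+a^2k_i)^{-\ell/2},\qquad g(I)\gtrsim a^{-\ell M}e^{-z^2/2}. \tag{D.3}$$
At $\beta_K$ we have $k_1a^2\|U\|^2\lesssim z^2$. Choose $B_1$ so that $k_1\ge z^{B_1}a^{-2}$ forces $\|U\|\le z^{-2}$ there.

If $k_1<z^{B_1}a^{-2}$, then (D.3) gives $g(K)\lesssim a^{-\ell M-n_1}$. This is $o(g(I))$ because $\theta n_1>1$. Every maximizer $K_*$ therefore has $k_1\ge z^{B_1}a^{-2}$.

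Split $\|\beta_{K_*}-\underline\beta\|_0^2\le z^2$ into the marginal part for $\Lambda$ and the conditional part for the intercept. Since $\|U\|\le z^{-2}$, the marginal part is $z^2+o(1)$. The conditional part is then $o(1)$. It follows that $Q(K_*)=z^2+o(1)$ and $\|\beta_{K_*}-\hat\beta\|_0\to0$. This is the first half of (b).

Now (D.3) gives
$$g(K_*)\lesssim a^{-\ell M}e^{-z^2/2}\prod_ik_i^{n_1/2}e^{-c_0k_i}.$$
Each factor in the product is bounded. With (D.2) and (3.3) we obtain
$$KL\ge\tfrac12z^2-(n_1-M+1)\ln a-O(\ln z),$$
which is (a). Moreover, $g(K_*)\ge g(I)$ forces $k_1\gtrsim1$. Hence
$$E_qS=\nu K_*^{-1}\lesssim I. \tag{D.4}$$

***Step 4: The exact posterior.*** The posterior density of $\beta$ is $\pi(\beta)|S|^{-\nu/2}/Z$, and $|S|\gtrsim|I+a^2U'U|$. Let $\mathcal A=\{\|U\|\le1/z\}$. On $\mathcal A$ the marginal prior density of $\Lambda$ is $O(e^{-z^2/2})$. By (E.4) and (D.2),
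$$\Pr(\mathcal A\mid Y)\lesssim e^{-z^2/2}a^{n_1-M+1}=e^{-\gamma z^2/2}. \tag{D.5}$$

Outside $\mathcal A$ we have $|I+a^2U'U|\gtrsim a^2$. For $s=\ell+M-1+\varepsilon<\nu$, this gives
$$|S|^{-\nu/2}\lesssim a^{-(\nu-s)}|I+a^2U'U|^{-s/2}.$$
Fix $\eta>0$. On $\{\|\beta-\underline\beta\|_0\ge\eta z\}$, the prior density is at most a constant times $e^{-\eta^2z^2/4}e^{-\|\beta-\underline\beta\|_0^2/4}$. Integrate over the intercept and then apply (E.4) and (D.2):
$$\Pr\big(\mathcal A^c,\ \|\beta-\underline\beta\|_0\ge\eta z\mid Y\big)\lesssim a^\varepsilon e^{-\eta^2z^2/4}.$$
For small $\varepsilon$ this is exponentially small in $z^2$. Together with (D.5), it shows that $\|\beta-\underline\beta\|_0/z\to0$ in posterior probability.

For any data set, work in coordinates where $\underline V=I$. Given $K$, the vector $\beta-\underline\beta$ is normal with mean $D_K(\hat\beta-\underline\beta)$ and covariance $I-D_K$, for a symmetric matrix $0\preceq D_K\preceq I$. Thus $E(\|\beta-\underline\beta\|_0^2\mid Y)\le z^2+Mp$. Uniform integrability now gives the second half of (b).

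The same representation gives
$$E_q\beta-E(\beta\mid Y)=\big[D_{K_*}-E(D_K\mid Y)\big](\hat\beta-\underline\beta).$$
The matrix in brackets has operator norm at most one, which proves the last assertion of the theorem.

***Step 5: Forecasts.*** Write
$$y_{T+1}-(x_{T+1}\hat\Gamma)'=\big(x_{T+1}(\Gamma-\hat\Gamma)\big)'+\varepsilon_{T+1}.$$
The squared norm of the first term is $\lesssim\operatorname{tr}S$, by Step 1. By (D.4) and (E.5), both terms are bounded in $q$-probability by a power of $z$. So the ball of radius $\sqrt a$ around $(x_{T+1}\hat\Gamma)'$ has MFVB predictive probability tending to one.

Under the exact posterior, condition on $\beta\notin\mathcal A$. Then $K\sim\mathcal W(S^{-1},\nu)$, and $S$ has an eigenvalue $\gtrsim a^2$. Applying (E.5) along its eigenvector shows that every ball of radius $\sqrt a$ has conditional probability $\lesssim a^{-1/2}$. With (D.5), this proves (c).

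## Appendix E: Distributions and Integrals

The following facts are standard; see Muirhead (1982) for the Wishart distribution.

***Wishart Integral***: For $S\succ0$ and $s>M-1$,
$$\int|K|^{s/2}e^{-\operatorname{tr}KS/2}\mu(dK)=2^{sM/2}\Gamma_M(s/2)|S|^{-s/2}. \tag{E.1}$$
The normalized integrand is the density of $\mathcal W(S^{-1},s)$ with respect to $\mu$.

***Normal Quadratic Forms***: If $\delta\sim\mathcal N(b,C)$, $A$ is symmetric and $C^{-1}+A\succ0$, then
$$\ln Ee^{-(\delta'A\delta-E\delta'A\delta)/2}=\tfrac12b'A(C^{-1}+A)^{-1}Ab+\tfrac12\big[\operatorname{tr}CA-\ln|I+CA|\big]. \tag{E.2}$$

***Cholesky Coordinates***: If $(t_{ij})$ is the lower triangular Cholesky factor of $K$, then
$$\mu(dK)=2^M\prod_it_{ii}^{-i}\prod_{i\ge j}dt_{ij}. \tag{E.3}$$

***Matricvariate $t$ Integral***: For $s>\ell+M-1$,
$$\int_{\mathbb R^{\ell\times M}}|I+a^2U'U|^{-s/2}dU=C_s\,a^{-\ell M},\qquad C_s<\infty. \tag{E.4}$$

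***Predictive Errors***: If $K\sim\mathcal W(S^{-1},\nu)$ and $\varepsilon\mid K\sim\mathcal N(0,K^{-1})$, then for fixed $w\ne0$,
$$\sqrt{\frac{\nu-M+1}{w'Sw}}\;w'\varepsilon\sim t_{\nu-M+1}. \tag{E.5}$$
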